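\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\UQ}{\mathbb{U}_{\mathrm{Q}}}
\newcommand{\Uref}{U_{\mathrm{ref}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\snorm}[1]{\lVert #1 \rVert_\sigma}
\newcommand{\Otil}{\widetilde{O}}

\begin{document}

\begin{center}
{\Large\bfseries Optimal Margin Bounds for Quantum Neural Networks\\ with Trainable Data Encoding\par}
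\vspace{0.9em}
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent
Margin bounds control the risk of a quantum classifier through the confidence of its predictions on the training sample. For a trainable encoding with $L$ parameters, followed by a unitary within $(2,1)$-distance $b$ of a reference, Ryu, Hur, and Park bounded the generalization gap at margin $\gamma$ by $\Otil((bE/\gamma)\sqrt{n/m}+\sqrt{L/m})$. Here $n$ counts qubits, $m$ counts samples, and $E$ depends on the measurement. We improve this to $O(\sqrt{D/m})$ with
\[
D=\min\big\{(b/\gamma)^{4/3},\ b/\gamma^2\big\}+L\ln\big(1+H^2/\gamma^2\big),
\]
where $H^2$ is the sum of the squared spectral norms of the encoding generators. The exponent of $b/\gamma$ in the gap falls from $1$ to $2/3$, the numbers of qubits and classes no longer appear, and no logarithms are hidden. For all $b$, $H$, $m$, $\gamma\le 1/9$, and $L\neq1$, we construct circuits that attain the bound up to an absolute constant.
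\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum neural network (QNN) classifies an input by loading it into a quantum state, applying a trainable circuit, and measuring. How many examples such a model needs is a basic question in quantum machine learning (QML). Answers based on model size alone \citep{caro2022generalization} cannot tell learning from memorization, and QNNs are capable of both \citep{gilfuster2024understanding}. \emph{Margin} bounds can make this distinction, because they reward a model for classifying its training sample confidently.

\citet{hur2025margins} proved a margin bound for QNNs acting on quantum data, and \citet{ryu2026margin} generalized it to classical data with a trainable encoding. In both results the unitary class contributes $(bE/\gamma)\sqrt{n/m}$ up to logarithms. For a projective measurement with $k$ classes, this asks for about $kn(b/\gamma)^2$ samples. Neither work shows that any of these factors is needed.

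Both proofs cover the set of output \emph{states}. That set does grow with the register: permutation matrices at distance $2\sqrt2$ from the identity already send one basis state to any other. A margin, however, is a single number extracted from the state, and it can be described much more cheaply. We use this to determine the worst-case gap. Our contributions are as follows.
\begin{itemize}
\item Under the assumptions of \citet{ryu2026margin}, we replace $kn(b/\gamma)^2$ by $\min\{(b/\gamma)^{4/3},b/\gamma^2\}$ (Theorem~\ref{thm:main}). The encoding costs $L\ln(1+H^2/\gamma^2)$, which tends to zero with the strength of the generators. The result is independent of the circuit width, the number of classes, and the measurement.
\item When the empirical margin loss is small, we obtain the faster rate $\ln(m)/m$ with the same capacity (Corollary~\ref{cor:fast}).
\item We prove a lower bound that matches Theorem~\ref{thm:main} up to an absolute constant, jointly in the distance bound, the margin, the encoding parameters, the sample size, and the confidence level (Theorem~\ref{thm:lower}).
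\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Margins in classical learning.}
The $(2,1)$-distance to a reference matrix comes from the neural network bound of \citet{bartlett2017spectrally}, whose sample complexity is quadratic in $1/\gamma$. For Euclidean halfspaces the quadratic dependence is correct, and \citet{larsen2025tight} gave a bound that is tight up to constants. Smaller exponents arise from smaller weight sets. \citet{mendelson2004shattering} showed that the unit ball of $\ell_{4/3}$, acting on the Euclidean ball, has fat-shattering dimension of order $\gamma^{-4/3}$. We link unitary classes to this ball through the mixed-norm inequality of \citet{littlewood1930bounded}.

\paragraph{Generalization in QML.}
The closest results are those of \citet{hur2025margins} and \citet{ryu2026margin}, and we know of no sharper bound in terms of $b$. \citet{caro2022generalization} bounded the generalization error of bounded observables by $O(\sqrt{T\ln T/m})$ for $T$ trainable local gates. \citet{rodriguez2026pac} obtained PAC-Bayesian margin bounds for layered channels, including re-uploading models. Their bounds scale as $1/\gamma$ and use different quantities, namely the sparsity of each layer and its distance from the depolarizing channel. \citet{cheng2016learnability} proved that two-outcome measurements on $\bbC^N$ have fat-shattering dimension $O(N/\gamma^2)$. The case $b=2N$ of our theorem gives the corresponding margin bound for QNNs with any number of outcomes.

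\paragraph{Randomized descriptions.}
We replace each hypothesis by a noisy description of it. This idea is taken from PAC-Bayesian margin analysis \citep{mcallester2003simplified,neyshabur2018pacbayesian} and from the approximate description length of \citet{daniely2019generalization}. The passage from descriptions to risk uses the Rademacher bound for relative-entropy balls \citep{kakade2008complexity}. We also borrow hashing from frequency estimation \citep{cormode2005improved}, and the quadratic suppression of centered gate errors from randomized compiling \citep{campbell2017shorter}. What is new is the description of the unitary and its analysis for many-outcome measurements.

\section{Preliminaries}
\label{sec:prelim}

We write $\snorm{\cdot}$ for the spectral norm, $\|\cdot\|_2$ for the Euclidean or Frobenius norm, and $\|A\|_{2,1}=\sum_j\|Ae_j\|_2$. The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences. Suprema over hypothesis classes are assumed measurable.

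\paragraph{QNNs with trainable encodings.}
We use the model of \citet{ryu2026margin}. Let $N=2^n$. An input $x$ is mapped to the unit vector
\begin{equation}
\label{eq:encoding}
\psi(x;\phi)=\Big(\prod_{j=1}^L e^{iH_j\phi_j}W_j(x)\Big)W_0(x)|0\rangle^{\otimes n},\qquad \phi\in[-\pi,\pi]^L,
\end{equation}
with arbitrary unitaries $W_j(x)$ and Hermitian $H_j$ satisfying $\sum_j\snorm{H_j}^2\le H^2$. A unitary $U\in\UQ$ is then applied, and a positive operator-valued measure (POVM) $\{E_i\}_{i=1}^k$ with $k\ge2$ is measured. The class $\UQ$ has \emph{distance bound} $b$ if $\|U-\Uref\|_{2,1}\le b$ for one unitary $\Uref$ and all $U\in\UQ$. The hypothesis class $\cG$ consists of the maps
\[
h(x)=\big(\psi(x;\phi)^\dagger U^\dagger E_iU\psi(x;\phi)\big)_{i=1}^k .
\]
Fixed encodings and pure quantum data correspond to $L=0$.

\paragraph{Margins.}
Put $\cM(v,y)=v_y-\max_{i\ne y}v_i$, a $2$-Lipschitz function of $v$ in $\|\cdot\|_\infty$. For a distribution $\cD$ of labeled inputs, the risk $R(h)$ is the probability that $\arg\max_ih(x)_i\ne y$. However ties are broken, $R(h)\le\Pr(\cM(h(x),y)\le0)$. For an i.i.d.\ sample of size $m$, $\widehat R_\gamma(h)$ is the fraction of sample points with $\cM(h(x),y)\le\gamma$. We take $0<\gamma\le1$, as larger values give $\widehat R_\gamma=1$.

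\paragraph{The previous bound.}
Let $E=(\sum_i\snorm{E_i}^2)^{1/2}$.

\begin{theorem}[\citealp{ryu2026margin}]
\label{thm:old}
For $b>0$ and $0<\delta<1$, with probability at least $1-\delta$, all $h\in\cG$ satisfy
\[
R(h)\le\widehat R_\gamma(h)+\Otil\left(\frac{bE}{\gamma}\sqrt{\frac nm}+\sqrt{\frac Lm}+\sqrt{\frac{\ln(2/\delta)}{m}}\right).
\]
\end{theorem}

In the explicit version, the first term carries a factor logarithmic in $m$, and $L$ is multiplied by $1+\ln(1+8\pi EH\sqrt L/\gamma)$.

\section{Dimension-Free Margin Bounds}
\label{sec:theory}

\paragraph{Main result.}
Define the unitary capacity, the encoding capacity, and their sum by
\[
D_U(\gamma)=\min\Big\{\Big(\frac b\gamma\Big)^{4/3},\ \frac b{\gamma^2}\Big\},\qquad
D_V(\gamma)=L\ln\Big(1+\frac{H^2}{\gamma^2}\Big),\qquad D=D_U(\gamma)+D_V(\gamma).
\]

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Take a QNN on any number of qubits, with any POVM, distance bound $b\ge0$, and an encoding of the form \eqref{eq:encoding}. For every $\cD$, $0<\gamma\le1$, and $0<\delta<1$, with probability at least $1-\delta$ over a sample of size $m$, all $h\in\cG$ satisfy
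\[
R(h)\le\widehat R_\gamma(h)+C\sqrt{\frac Dm}+\sqrt{\frac{\ln(1/\delta)}{2m}} .
\]
\end{theorem}

The unitary class contributes $(b/\gamma)^{2/3}/\sqrt m$ when $b\le\gamma^{-2}$, and $\sqrt b/(\gamma\sqrt m)$ otherwise. The full unitary group has $b=2N$, so its capacity is at most $2N/\gamma^2$, compared with order $E^2nN^2/\gamma^2$ in Theorem~\ref{thm:old}. The encoding term can also be much smaller than before. If $\snorm{H_j}\le1/L$, as for a bounded evolution cut into $L$ trainable steps, then $D_V\le\gamma^{-2}$ for every $L$.

Since $D_U\le1+(b/\gamma)^2$ and $D_V\le2L\ln(1+H/\gamma)$, Theorem~\ref{thm:main} implies Theorem~\ref{thm:old} whenever $E$ is bounded below. This includes all projective measurements ($E\ge1$) and all binary ones ($E\ge1/\sqrt2$). For POVMs with very small $E$, Appendix~\ref{app:assembly} gives a variant that retains this factor.

The same capacity governs a faster rate for models that fit the sample well.

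\begin{corollary}
\label{cor:fast}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, all $h\in\cG$ satisfy
\[
R(h)\le2\widehat R_\gamma(h)+C\,\frac{D\ln(2m)+\ln(e/\delta)}{m}.
\]
\end{corollary}

\paragraph{Proof sketch.}
Appendix~\ref{app:upper} contains the complete argument, which rests on one definition. A \emph{sketch} of a family of vector-valued functions consists of a prior $P$ on messages $\omega$, a decoder $\hat f(\omega,z)$, and a message distribution $Q_f$ for each member $f$. The prior and the decoder do not depend on $f$. We call it an \emph{$(\epsilon,\eta)$-sketch of cost $\kappa$} if, for every $f$ and every input $z$,
\[
\KL(Q_f\|P)\le\kappa,\qquad \Pr_{\omega\sim Q_f}\big(\|\hat f(\omega,z)-f(z)\|_\infty>\epsilon\big)\le\eta .
\]

\begin{lemma}[Sketches give margin bounds]
\label{lem:sketch}
If the functions $(x,y)\mapsto\cM(h(x),y)$, $h\in\cG$, have a $(\gamma/2,1/4)$-sketch of cost $\kappa$, then with probability at least $1-\delta$ all $h\in\cG$ satisfy
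$R(h)\le\widehat R_\gamma(h)+\sqrt{8\kappa/m}+\sqrt{\ln(1/\delta)/(2m)}$.
\end{lemma}

We build a sketch of cost $O(D)$ in five steps. (1)~The parameters $\phi$ are sent with Gaussian noise, at cost $O(D_V)$. (2)~The classes are hashed into $O(\gamma^{-2})$ groups at no cost. (3)~The output is a quadratic polynomial in $\Delta=\Uref^\dagger U-I$. Unitarity makes $\Delta$ normal, so the bound on its columns also holds for its rows. Littlewood's inequality then places its entries in an $\ell_{4/3}$ ball, and Laplace noise sketches the linear term at cost $O(D_U)$. (4)~The quadratic term is given by positive matrices, one per group. Their small eigenvalues are conveyed through the covariance of Gaussian samples. The noise level is adapted to the size of each output, which avoids a logarithm of the number of groups. (5)~The few large eigenvalues are conveyed through noisy eigenvectors.

\section{Matching Lower Bounds}
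\label{sec:lower}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $b,H\ge0$, $L\ne1$, $0<\gamma\le1/9$, $m\ge1$, and $0<\delta\le\delta_0$. Then there are a QNN with parameters $b,L,H$ and a projective measurement, and a distribution $\cD$, such that with probability greater than $\delta$ some $h\in\cG$ has
\[
R(h)\ge\widehat R_\gamma(h)+c\min\left\{1,\sqrt{\frac{D+\ln(1/\delta)}{m}}\right\}.
\]
With $D_U(\gamma)$ in place of $D$, this holds for every $L$ and with two classes.
\end{theorem}

Thus, in this range, no bound on $R-\widehat R_\gamma$ in terms of $b,L,H,\gamma,m,\delta$ improves on both Theorem~\ref{thm:main} and the trivial bound $1$ by more than a constant factor. In particular, the exponent $4/3$ and the change of regime at $b=\gamma^{-2}$ are properties of the model.

\paragraph{Proof sketch.}
We construct $\Omega(D)$ points on which any pattern of errors and confident successes is possible. A rotation by angle $\alpha$ between two subspaces of dimension $2d$ stores $\Omega(d^2)$ signs at margin $\Omega(\alpha/\sqrt d)$, and uses distance $O(\alpha d)$. This suggests $d\approx(b/\gamma)^{2/3}$. The angle saturates at $d\approx\gamma^{-2}$, after which the remaining distance is spent on further blocks. For the encoding, we extract $\Omega(L)$ independent phases with range $H$ and read several bits from each. Appendix~\ref{app:lower} gives the details.

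\section{Conclusion}
\label{sec:conclusion}

The worst-case margin capacity of a QNN with a trainable encoding is, in the range of Theorem~\ref{thm:lower}, of order $\min\{(b/\gamma)^{4/3},b/\gamma^2\}+L\ln(1+H^2/\gamma^2)$. Once $b$, $L$, and $H$ are fixed, additional qubits and classes cannot raise it further. Unitarity is what lowers the margin exponent below the Euclidean value of $2$.

The lower bound is free to choose the generators, the width, and the measurement, so a particular architecture may generalize better. We have not optimized constants, and we do not claim that Corollary~\ref{cor:fast} is sharp. It remains open to find the exact dependence of the gap on $\widehat R_\gamma$, as \citet{larsen2025tight} did for halfspaces.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:upper}

Replacing $U$ by $\Uref^\dagger U$ and $E_i$ by $\Uref^\dagger E_i\Uref$ changes neither $\cG$ nor the distance bound. We therefore assume $\Uref=I$. Write $\Delta=U-I$ and $r_j=\|\Delta e_j\|_2$. Then $\sum_jr_j\le b$ and $r_j\le\snorm\Delta\le2$, so
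\begin{equation}
\label{eq:frob}
\snorm{\Delta}^2\le\|\Delta\|_2^2=\sum_jr_j^2\le\min\{b^2,2b\}.
\end{equation}

Fix $0<\epsilon\le1/2$, to be chosen proportional to $\gamma$, and let $K=\lceil\epsilon^{-2}\rceil$. We call a $(C\epsilon,1/20)$-sketch \emph{accurate}. By Markov's inequality, a sketch is accurate if its expected $\ell_\infty$ error is at most $C\epsilon$ at every input. When independent messages are concatenated, their costs add.

\subsection{Reduction to Sketching}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
For $z=(x,y)$ put $g_\omega(z)=\ind(\hat f(\omega,z)\le\gamma/2)$ and $q_h(z)=\bbE_{Q_h}g_\omega(z)$. The sketch guarantees
\begin{equation}
\label{eq:vote}
\cM(h(x),y)\le0\ \Rightarrow\ q_h(z)\ge\tfrac34,\qquad
\cM(h(x),y)>\gamma\ \Rightarrow\ q_h(z)\le\tfrac14 .
\end{equation}
Let $\ell(q)=\min\{1,\max\{0,2q-1/2\}\}$. By \eqref{eq:vote}, the expectation of $\ell\circ q_h$ is at least $R(h)$, and its sample mean is at most $\widehat R_\gamma(h)$.

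We use the change-of-measure inequality
\begin{equation}
\label{eq:dv}
\bbE_QF\le\KL(Q\|P)+\ln\bbE_Pe^F .
\end{equation}
Fix $z_1,\dots,z_m$, take independent uniform signs $\sigma_i$, and apply \eqref{eq:dv} to $F=\lambda\sum_i\sigma_i(g_\omega(z_i)-1/2)$. Jensen's inequality and $\bbE_\sigma e^F\le e^{\lambda^2m/8}$ give
\[
\bbE_\sigma\sup_h\sum_i\sigma_iq_h(z_i)\le\inf_{\lambda>0}\Big(\frac\kappa\lambda+\frac{\lambda m}8\Big)=\sqrt{\kappa m/2}.
\]
As $\ell$ is $2$-Lipschitz, contraction bounds the Rademacher complexity of $\{\ell\circ q_h\}$ by $\sqrt{2\kappa/m}$. For a $[0,1]$-valued class, with probability at least $1-\delta$, every expectation exceeds its sample mean by at most twice the Rademacher complexity plus $\sqrt{\ln(1/\delta)/(2m)}$ \citep[Theorem~3.3]{mohri2018foundations}. This proves the lemma.
\end{proof}

\subsection{Perturbing the Encoding}

\begin{lemma}
\label{lem:enc}
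For each $\phi\in[-\pi,\pi]^L$ there is a random $\phi'\in\bbR^L$ such that $\bbE\|\psi(x;\phi')-\psi(x;\phi)\|_2^2\le\epsilon^2$ for all $x$. Its law has relative entropy at most $CD_V(\epsilon)$ with respect to a prior independent of $\phi$.
\end{lemma}

\begin{proof}
If $H=0$, take $\phi'=0$. Otherwise let $\sigma=\epsilon/H$ and $\phi'=\phi+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$. With prior $\mathcal N(0,(\sigma^2+\pi^2)I)$, the relative entropy is
\[
\frac12\sum_j\Big[\ln\Big(1+\frac{\pi^2}{\sigma^2}\Big)+\frac{\sigma^2+\phi_j^2}{\sigma^2+\pi^2}-1\Big]
\le\frac L2\ln\Big(1+\frac{\pi^2H^2}{\epsilon^2}\Big)\le\frac{\pi^2}2D_V(\epsilon).
\]
Denote the original and perturbed states by $\psi$ and $\psi'$. The matrix $\bbE e^{iH_j\xi_j}=e^{-\sigma^2H_j^2/2}$ is a contraction within spectral distance $\sigma^2\snorm{H_j}^2/2$ of $I$. By independence, the expectation of the product \eqref{eq:encoding} is the product of the expectations. Replacing one factor at a time gives $\|\bbE\psi'-\psi\|_2\le\sigma^2H^2/2$. Both states have norm one, so
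$\bbE\|\psi'-\psi\|_2^2=2\re\psi^\dagger(\psi-\bbE\psi')\le\epsilon^2$.
\end{proof}

\subsection{Merging the Classes}

\begin{lemma}
\label{lem:hash}
Let $\chi:[k]\to[K]$ be a uniformly random function. For a probability vector $p$, put $\bar p_a=\sum_{i:\chi(i)=a}p_i$. Then $\bbE|\cM(\bar p,\chi(y))-\cM(p,y)|\le3\epsilon$ for every $y$.
\end{lemma}

\begin{proof}
Let $X=\sum_{i\ne j}p_ip_j\ind(\chi(i)=\chi(j))$ and $Y=\sum_{i\ne y}p_i\ind(\chi(i)=\chi(y))$. Each has mean at most $1/K\le\epsilon^2$. If $p^*$ is the largest entry in group $a$, then
\[
(\bar p_a-p^*)^2\le\bar p_a^2-\bar p_ap^*\le\bar p_a^2-\sum_{i:\chi(i)=a}p_i^2\le X .
\]
Consequently
\[
\max_{i\ne y}p_i-Y\le\max_{a\ne\chi(y)}\bar p_a\le\max_{i\ne y}p_i+\sqrt X .
\]
The left inequality holds because a competitor in the group of $y$ has probability at most $Y$. Since $\bar p_{\chi(y)}=p_y+Y$, the margins differ by at most $2Y+\sqrt X$, whose mean is at most $3\epsilon$.
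\end{proof}

Given $\chi$, the merged probabilities come from the $K$-outcome POVM $\bar E_a=\sum_{i:\chi(i)=a}E_i$. For a unit vector $\psi$ and $i\in[K]$,
\begin{equation}
\label{eq:expand}
\psi^\dagger U^\dagger\bar E_iU\psi=\psi^\dagger\bar E_i\psi+2\re\psi^\dagger\bar E_i\Delta\psi+4\psi^\dagger M_i\psi,\qquad M_i=\tfrac14\Delta^\dagger\bar E_i\Delta .
\end{equation}
The decoder can evaluate the first term exactly. We sketch the other two as functions from unit vectors to $\bbR^K$.

\subsection{The Linear Term}

A \emph{complex Laplace variable} $\zeta$ has independent real and imaginary parts with density $e^{-|u|}/2$, so $\bbE|\zeta|^2=4$. Shifting a real Laplace variable by $u$ costs relative entropy $|u|+e^{-|u|}-1\le\min\{|u|,u^2/2\}$. Hence, for $z\in\bbC$,
\begin{equation}
\label{eq:laplace}
\KL(z+\zeta\,\|\,\zeta)\le\min\{\sqrt2|z|,\ |z|^2/2\}\le(\sqrt2|z|)^{2/3}(|z|^2/2)^{1/3}=|z|^{4/3}.
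\end{equation}

\begin{lemma}
\label{lem:linear}
The maps $\psi\mapsto(2\re\psi^\dagger\bar E_i\Delta\psi)_{i\le K}$ have an accurate sketch of cost $D_U(\epsilon)$.
\end{lemma}

\begin{proof}
We have $\Delta\Delta^\dagger=2I-U-U^\dagger=\Delta^\dagger\Delta$, so row $a$ of $\Delta$ has Euclidean norm $r_a$. We now follow Littlewood's argument. With $l_j=\sum_a|\Delta_{aj}|$, Minkowski's inequality gives $(\sum_jl_j^2)^{1/2}\le\sum_ar_a\le b$. Two applications of H\"older's inequality yield
\begin{equation}
\label{eq:littlewood}
\sum_{a,j}|\Delta_{aj}|^{4/3}\le\sum_jr_j^{2/3}l_j^{2/3}\le\Big(\sum_jr_j\Big)^{2/3}\Big(\sum_jl_j^2\Big)^{1/3}\le b^{4/3}.
\end{equation}
Send $\Delta+\epsilon Z$, where $Z$ has independent complex Laplace entries, and use the law of $\epsilon Z$ as the prior. By \eqref{eq:laplace} and \eqref{eq:littlewood}, the cost is at most $(b/\epsilon)^{4/3}$. By \eqref{eq:laplace} and \eqref{eq:frob}, it is also at most $b/\epsilon^2$. The decoder substitutes the message for $\Delta$. Since $\bar E_i^2\preceq\bar E_i$, its expected squared Euclidean error is at most
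\[
4\epsilon^2\sum_i\bbE|\psi^\dagger\bar E_iZ\psi|^2=16\epsilon^2\sum_i\|\bar E_i\psi\|_2^2\le16\epsilon^2.\qedhere
\]
\end{proof}

\subsection{Small Eigenvalues of the Quadratic Term}

The matrices $M_i$ sum to $\Delta^\dagger\Delta/4$. They therefore satisfy
\begin{equation}
\label{eq:M}
M_i\succeq0,\qquad\sum_iM_i\preceq I,\qquad\sum_i\tr M_i\le b .
\end{equation}

\begin{lemma}
\label{lem:small}
Let $0<s\le1$. Consider all tuples $(M_i)_{i\le K}$ that satisfy \eqref{eq:M} and $\snorm{M_i}\le s$. The maps $\psi\mapsto(\psi^\dagger M_i\psi)_{i\le K}$ have an accurate sketch of cost $Cb\epsilon^{-2}s\ln(e/s)$.
\end{lemma}

\begin{proof}
Write $v_i=\psi^\dagger M_i\psi$, so that $0\le v_i\le s$ and $\sum_iv_i\le1$. If $s<\epsilon$, the decoder returns zero. Otherwise set
\[
\cT=\{s,s/2,s/4,\dots\}\cap[\epsilon,1],\qquad J_t=\big\lceil96(t/\epsilon)^2\ln(e/t)\big\rceil\quad(t\in\cT).
\]

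\emph{Message and cost.} For every $i$ and $t\in\cT$, send $J_t$ independent circular complex Gaussian vectors with mean zero and covariance $M_i+tI$. Under the prior their covariance is $tI$. One vector costs $\tr(M_i/t)-\ln\det(I+M_i/t)\le\tr M_i/t$. The total is at most
\[
\sum_{t\in\cT}\frac{J_tb}t\le\frac{192b}{\epsilon^2}\sum_{t\in\cT}t\ln(e/t)\le\frac{Cb}{\epsilon^2}s\ln(e/s).
\]

\emph{Decoder.} Let $\hat v_{i,t}$ be the average of $|\psi^\dagger w|^2-t$ over the vectors $w$ sent for $(i,t)$. For each $i$, return $\hat v_{i,t}$ at the smallest $t$ that passes the test $\hat v_{i,t}\le2t$. Return zero if none passes.

\emph{Two good events.} We have $\hat v_{i,t}+t=(v_i+t)\Gamma_{i,t}$, where $\Gamma_{i,t}$ is an average of $J_t$ independent exponential variables of mean one. The Chernoff bound gives
\[
\Pr(|\Gamma_{i,t}-1|>u)\le2e^{-J_tu^2/4}\qquad(0<u\le1).
\]
The first event is that $|\Gamma_{i,t}-1|\le1/2$ for all $(i,t)$. Since
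$\ln(e/\epsilon)\le(1+\ln(t/\epsilon))\ln(e/t)\le(t/\epsilon)\ln(e/t)$,
we have $J_t\ge96\ln(e/\epsilon)$. There are $K|\cT|\le2\epsilon^{-3}$ pairs, so this event fails with probability at most $4\epsilon^{-3}(\epsilon/e)^6<1/100$.

The second event is that $|\Gamma_{i,t}-1|\le\epsilon/t$ for all $(i,t)$ with $v_i>t/2$. This set of pairs is deterministic and contains at most $2/t$ pairs for each $t$. The failure probability is thus at most $\sum_{t\in\cT}(4/t)(t/e)^{24}<1/100$.

\emph{Error.} Assume both events. Every $t\ge v_i$ passes the test, because $\hat v_{i,t}\le v_i+(v_i+t)/2\le2t$. In particular $t=s$ passes. Any $t$ that passes has $v_i+t\le2(\hat v_{i,t}+t)\le6t$. If the selected level is $t=\min\cT$, then $t<2\epsilon$ and the error is at most $(v_i+t)/2\le6\epsilon$. Otherwise $t/2$ failed the test, so $v_i>t/2$. The second event then bounds the error by $(v_i+t)\epsilon/t\le6\epsilon$.
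\end{proof}

\subsection{Large Eigenvalues of the Quadratic Term}

Put $\theta=b\epsilon^2$, so that
\begin{equation}
\label{eq:theta}
D_U(\epsilon)=b\epsilon^{-2}\min\{\theta^{1/3},1\}.
\end{equation}

\begin{lemma}
\label{lem:large}
Assume $b^2>\epsilon$ and $\theta<1$, and let $s=\theta^{2/5}$. For the matrices in \eqref{eq:expand}, let $M_i^{>}$ be the part of the spectral decomposition of $M_i$ with eigenvalues above $s$. The maps $\psi\mapsto(\psi^\dagger M_i^{>}\psi)_{i\le K}$ have an accurate sketch of cost $C(b/\epsilon)^{4/3}$.
\end{lemma}

\begin{proof}
List the eigenpairs of all groups together as $(\mu_a,u_a)_{a\le d}$, with $\mu_a\in(s,1]$, and let $i_a$ be the group of pair $a$. Thus $M_i^{>}=\sum_{a:i_a=i}\mu_au_au_a^\dagger$, with orthonormal vectors within each group. We have
\begin{equation}
\label{eq:eig}
\sum_a\mu_a\le b,\qquad d\le b/s,\qquad\sum_a\mu_a|(u_a)_j|^2\le\sum_i(M_i)_{jj}=r_j^2/4 .
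\end{equation}
Let $w_a=\lceil\mu_a^{-1/4}\rceil\le2\mu_a^{-1/4}$. The assumption $b^2>\epsilon$ gives $s>\epsilon$, so $w_a\in[K]$.

\emph{Message and cost.} Send the list $(i_a,w_a)_{a\le d}$ and the vectors
\[
Y_a=\sqrt{\mu_a}\,u_a+\epsilon w_a\zeta_a ,
\]
where the $\zeta_a\in\bbC^N$ have independent complex Laplace entries. The prior gives each list of length $d\ge0$ probability $2^{-d-1}K^{-2d}$, and then sets $Y_a=\epsilon w_a\zeta_a$. The list costs at most $C(1+(b/s)\ln(1/\epsilon))$. This is at most $C(b/\epsilon)^{4/3}$, because $b>\sqrt\epsilon$ implies $b/\epsilon>1$ and
\[
\frac{(b/\epsilon)^{4/3}}{b/s}=b^{11/15}\epsilon^{-8/15}\ge\epsilon^{-1/6}.
\]
Next, $\sum_aw_a^{-2}\le\sum_a\sqrt{\mu_a}\le b/\sqrt s$. By \eqref{eq:laplace}, the Cauchy--Schwarz inequality, and \eqref{eq:eig}, the vectors cost at most
\[
\frac{\sqrt2}\epsilon\sum_j\sum_a\frac{\sqrt{\mu_a}\,|(u_a)_j|}{w_a}
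\le\frac{\sqrt2}\epsilon\sum_j\frac{r_j}2\Big(\frac b{\sqrt s}\Big)^{1/2}
\le\frac{b^{3/2}}{\epsilon s^{1/4}}=\Big(\frac b\epsilon\Big)^{4/3}\theta^{1/15}.
\]

\emph{Decoder and error.} Estimate $v_i=\psi^\dagger M_i^{>}\psi$ by $\sum_{a:i_a=i}(|\psi^\dagger Y_a|^2-4\epsilon^2w_a^2)$. With $\xi_a=\psi^\dagger\zeta_a$, the error is $A_i+B_i$, where
\[
A_i=2\epsilon\re\sum_{a:i_a=i}w_a\sqrt{\mu_a}\,(u_a^\dagger\psi)\,\xi_a,\qquad
B_i=\epsilon^2\sum_{a:i_a=i}w_a^2(|\xi_a|^2-4).
\]
A real Laplace variable has kurtosis $6$. Expanding the fourth power shows that any real linear combination $X$ of independent copies has $\bbE X^4\le6(\bbE X^2)^2$. The $\xi_a$ are therefore independent and centered, with $\bbE|\xi_a|^2=4$ and $\bbE|\xi_a|^4\le C$. The Cauchy--Schwarz inequality and $\sum_{a:i_a=i}|u_a^\dagger\psi|^2\le1$ give
\[
\bbE A_i^2\le64\epsilon^2\sum_{a:i_a=i}\sqrt{\mu_a}\,|u_a^\dagger\psi|^2\le64\epsilon^2\sqrt{v_i}.
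\]
Hence $\sum_i\bbE A_i^4\le C\epsilon^4\sum_iv_i\le C\epsilon^4$. For the other part,
\[
\sum_i\bbE B_i^2\le C\epsilon^4\sum_a\mu_a^{-1}\le C\epsilon^4b/s^2=C\epsilon^2\theta^{1/5}\le C\epsilon^2 .
\]
These two estimates imply $\bbE\max_i|A_i+B_i|\le C\epsilon$.
\end{proof}

\subsection{A Sketch for the Hypothesis Class}
\label{app:assembly}

The quadratic term of \eqref{eq:expand} can now be described by at most two accurate sketches, of total cost $CD_U(\epsilon)$. There are three cases.
\begin{itemize}
\item If $b^2\le\epsilon$, the term is at most $\snorm\Delta^2\le\epsilon$, and the decoder returns zero.
\item If $\theta\ge1$, use Lemma~\ref{lem:small} with $s=1$.
\item Otherwise let $s=\theta^{2/5}$. Use Lemma~\ref{lem:large} for $M_i^{>}$ and Lemma~\ref{lem:small} for $M_i-M_i^{>}$. Since $s\ln(e/s)\le Cs^{5/6}=C\theta^{1/3}$, both costs are at most $CD_U(\epsilon)$ by \eqref{eq:theta}.
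\end{itemize}

The full message for $(U,\phi)$ contains the vector $\phi'$ of Lemma~\ref{lem:enc}, an independent hash $\chi$, and, given $\chi$, independent messages for the linear and quadratic terms. The hash has the same law under the prior. By the chain rule for relative entropy, the cost is at most $C(D_U(\epsilon)+D_V(\epsilon))$. On input $(x,y)$, the decoder forms $\psi'=\psi(x;\phi')$, estimates the $K$ numbers \eqref{eq:expand} at $\psi'$, and returns their margin for the label $\chi(y)$.

There are at most five sources of error. Passing from $\psi(x;\phi)$ to $\psi'$ changes the margin by at most $4\|\psi'-\psi(x;\phi)\|_2$, which Lemma~\ref{lem:enc} controls. Conditionally on $\phi'$, Lemma~\ref{lem:hash} controls the merging. Conditionally on $\phi'$ and $\chi$, the at most three accurate sketches are evaluated at a fixed unit vector. Each source thus contributes at most $C\epsilon$ except with probability $1/20$. With probability at least $3/4$, the total error is at most $C_0\epsilon$ for an absolute constant $C_0\ge1$.

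Choose $\epsilon=\gamma/(2C_0)$. Then $D_U(\epsilon)+D_V(\epsilon)\le4C_0^2D$, and we have a $(\gamma/2,1/4)$-sketch of cost $\kappa\le CD$. Lemma~\ref{lem:sketch} proves Theorem~\ref{thm:main}. \qed

\paragraph{Measurements with small $E$.}
Theorem~\ref{thm:main} also holds with $D_U$ replaced by $E^2\min\{b,b^2\}\ln(2k)/\gamma^2$. Indeed, $U^\dagger E_iU-E_i=\Delta^\dagger E_iU+E_i\Delta$ has Frobenius norm at most $2\snorm{E_i}\|\Delta\|_2$. Send these $k$ matrices with isotropic Gaussian noise of variance $\sigma^2=\epsilon^2/\ln(2k)$ in the Euclidean space of Hermitian matrices, taking pure noise as the prior. The cost is at most $2E^2\|\Delta\|_2^2/\sigma^2$. Each class probability has error $\mathcal N(0,\sigma^2)$, so the sketch is accurate. Now use \eqref{eq:frob} and Lemmas~\ref{lem:enc} and~\ref{lem:sketch} as above, without merging.

\subsection{Proof of Corollary~\ref{cor:fast}}

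We amplify by voting, as in \citet{schapire1998boosting}. Draw $J=\lceil8\ln(2m)\rceil$ independent messages, at cost $J\kappa$. Let $G(z)=1$ if at least half of the values $g_\omega(z)$ equal $1$, and $G(z)=0$ otherwise. Write $p_G$ and $\hat p_G$ for the true and sample means of $G$, and $Q=Q_h^{\otimes J}$. By \eqref{eq:vote} and Hoeffding's inequality, the vote errs with probability at most $e^{-J/8}\le1/m$ in either case of \eqref{eq:vote}. Hence
\[
R(h)\le\bbE_Qp_G+1/m,\qquad\bbE_Q\hat p_G\le\widehat R_\gamma(h)+1/m .
\]
For fixed $G$ we have $\bbE_ze^{-G(z)}=1-(1-e^{-1})p_G\le e^{-p_G/2}$. By Markov's inequality, with probability at least $1-\delta$ the prior mean of $e^{m(p_G/2-\hat p_G)}$ is at most $1/\delta$. On that event, \eqref{eq:dv} gives $\bbE_Qp_G\le2\bbE_Q\hat p_G+2(J\kappa+\ln(1/\delta))/m$ for all $h$. Combining the three inequalities with $\kappa\le CD$ finishes the proof. \qed

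\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix $\gamma\le1/9$. A QNN \emph{shatters} a set of labeled points if, for every subset, some hypothesis has margin greater than $\gamma$ on the subset and negative margin on its complement. In our constructions $W_j(x)=I$ for $j\ge1$, and $W_0(x)$ prepares the state assigned to $x$. Unused basis vectors pad the dimension to a power of two. We use the standard estimates for nets and subgaussian sums in \citet[Chapters~2 and~4]{vershynin2018high}.

\subsection{Shattering with the Unitary}

\begin{proposition}
\label{prop:U}
Some binary QNN with a projective measurement, distance bound $b$, and all $H_j=0$ shatters at least $cD_U(\gamma)-1$ points.
\end{proposition}

\begin{proof}
For $b<28\gamma$ the claim is empty if $c$ is small. Otherwise set
\[
d=\Big\lfloor\min\Big\{\Big(\frac b{28\gamma}\Big)^{2/3},\ \frac1{81\gamma^2}\Big\}\Big\rfloor\ge1,\qquad\alpha=7\gamma\sqrt d\le\frac79<\frac\pi4 .
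\]
Let $S$ be a uniformly random $d\times d$ sign matrix. The unit sphere has a $1/4$-net of size at most $9^d$, and $\snorm S\le2\max u^\top Sv$ over pairs from the net. By Hoeffding's inequality, $\Pr(\snorm S>8\sqrt d)\le81^de^{-8d}<1/2$. More than half of all sign matrices thus have norm at most $8\sqrt d$. By the Sauer--Shelah lemma, there is a set $T$ of at least $d^2/2$ positions on which these matrices realize every sign pattern.

For each such matrix, let $B=S/(8\sqrt d)$ and define the orthogonal matrices
\[
O=\begin{pmatrix}B&(I-BB^\top)^{1/2}\\(I-B^\top B)^{1/2}&-B^\top\end{pmatrix},\qquad
U_S=\begin{pmatrix}\cos\alpha\,I&\sin\alpha\,O\\-\sin\alpha\,O^\top&\cos\alpha\,I\end{pmatrix}.
\]
Each of the $4d$ columns of $U_S-I$ has norm $2\sin(\alpha/2)\le\alpha$, so $\|U_S-I\|_{2,1}\le28\gamma d^{3/2}$. Let $E_1$ and $E_2$ project onto the two summands of $\bbC^{2d}\oplus\bbC^{2d}$. To $(a,j)\in T$ assign the state $(e_a\oplus e_j)/\sqrt2$ and the label $1$. The first outcome has probability $(1+\sin(2\alpha)B_{aj})/2$. The margin is therefore $\sin(2\alpha)S_{aj}/(8\sqrt d)$. As $\sin2\alpha\ge4\alpha/\pi$, its magnitude is at least $7\gamma/(2\pi)>\gamma$. Thus $T$ is shattered.

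Take a direct sum of $r=\lfloor b/(28\gamma d^{3/2})\rfloor\ge1$ such blocks, each with its own $S$. The distance bound is $b$, and the number of shattered points is at least $rd^2/2\ge b\sqrt d/(112\gamma)\ge cD_U(\gamma)$.
\end{proof}

\subsection{Shattering with the Encoding}

The first step is the classical random embedding of Euclidean space into $\ell_1$.

\begin{lemma}
\label{lem:phases}
There is an absolute $c_0\in(0,1)$ such that the following holds for $L\ge2$ and $1\le q\le q_0:=\max\{2,\lfloor c_0L\rfloor\}$. There are $a_1,\dots,a_q\in[-1,1]^L$ for which the vector $\lambda=(H\langle a_l,\phi\rangle/\sqrt L)_{l\le q}$ takes every value with $\|\lambda\|_\infty\le H\sqrt{L/q}$ as $\phi$ ranges over $[-\pi,\pi]^L$.
\end{lemma}

\begin{proof}
We first arrange that the seminorm $F(u)=\|\sum_lu_la_l\|_1/L$ is at least $1/3$ on the Euclidean unit sphere. For $q\le2$, use indicators of disjoint sets of size $\lfloor L/2\rfloor$. For $2<q\le c_0L$, use independent random signs. Given a unit vector $u$, $F(u)$ is then an average of $L$ independent variables with bounded subgaussian norm. Their second moment is $1$ and their fourth is at most $3$, so their mean lies in $[1/\sqrt3,1]$. Thus $F(u)\in[0.5,1.1]$ except with probability $2e^{-cL}$. If $c_0$ is small, some choice of signs satisfies this on a whole $1/10$-net of size at most $21^q$. On the sphere we then have $\sup F\le1.1/0.9$ and $\inf F\ge0.5-0.1\sup F>1/3$.

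The image of the cube under $\phi\mapsto\lambda$ is compact and convex, with support function $\pi H\sqrt L\,F(u)\ge H\sqrt L\|u\|_2$. It contains the Euclidean ball of radius $H\sqrt L$, and hence the stated cube.
\end{proof}

\begin{proposition}
\label{prop:V}
For $L\ge2$, some QNN with a projective measurement, $\UQ=\{I\}$, and encoding parameters $L,H$ shatters at least $cD_V(\gamma)-1$ points.
\end{proposition}

\begin{proof}
For $v\in\bbR^q$ with $\|v\|_1\le2$, a \emph{$v$-block} is a copy of $\bbC^2$ on which $H_j$ acts as $\frac H{2\sqrt L}(\sum_lv_la_l)_j$ times the Pauli matrix $Y$. Any direct sum of blocks satisfies $\sum_j\snorm{H_j}^2\le H^2$. On a $v$-block the encoding applies $e^{i\langle v,\lambda\rangle Y/2}$. Starting from $(e_1+e_2)/\sqrt2$, the two basis outcomes have probabilities $(1\pm\sin\langle v,\lambda\rangle)/2$. A single block thus gives a binary example with margin $\sin\langle v,\lambda\rangle$. We use three constructions. In the last two, $q=q_0\le L$, so all $\lambda\in[-H,H]^{q_0}$ are available.

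\emph{(i) Signs.} Let $q=\lfloor\min\{q_0,LH^2/(4\gamma^2)\}\rfloor$. If $q\ge1$, every $\lambda\in\{\pm2\gamma\}^q$ is available. Since $\sin2\gamma>\gamma$, the $e_l$-blocks give $q$ shattered points.

\emph{(ii) Digits.} This is the usual bit extraction with sine functions. Let $T_1=\lfloor\log_8\max\{H,1\}\rfloor$, and use the $8^{-j}e_l$-blocks for $l\le q_0$ and $0\le j<T_1$. For arbitrary digits $d_{l,i}\in\{2,6\}$, put
\[
\lambda_l=2\pi\sum_{i=0}^{T_1-1}d_{l,i}8^{i-1}\in[0,H].
\]
Modulo $2\pi$, the angle $8^{-j}\lambda_l$ lies in $[\pi/2,3\pi/4]$ if $d_{l,j}=2$, and in $[3\pi/2,7\pi/4]$ if $d_{l,j}=6$. The margins have arbitrary signs and magnitude at least $1/\sqrt2$, so $q_0T_1$ points are shattered.

\emph{(iii) Competing classes.} Assume $H\ge9\gamma$. Let $\rho=\min\{H,1\}$, $T_2=\lfloor\log_8(\rho/(9\gamma))\rfloor$, and $G=2^{T_2}$, and suppose $T_2\ge1$. Form $\lfloor q_0/2\rfloor$ disjoint pairs of coordinates of $\lambda$. In the plane of one pair, let $v_g$ be the unit vector at angle $\pi g/(2G)$, for $0\le g<G$. The hypothesis sets this pair to $\rho v_{g^*}$ for an index $g^*$ of its choice. Put
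\[
\beta_1=\sin\rho,\qquad\beta_0=\sin\Big(\rho\cos\frac\pi{2G}\Big),\qquad\beta=\frac{\beta_0+\beta_1}2,\qquad w=\frac2{G+1+\beta}\ge\frac1G .
\]
From $\cos1>1/2$ and $1-\cos(\pi/(2G))\ge G^{-2}$ we get $\beta_1-\beta_0\ge\rho/(2G^2)$.

For each pair and each $0\le j<T_2$, we create one input in its own $(G+1)$-dimensional summand. Its state puts squared amplitude $w$ on the initial state of each of the $G/2$ blocks $v_g$ for which bit $j$ of $g$ is $1$. It puts the remaining squared amplitude $w(1+\beta)/2$ on a basis vector annihilated by all $H_j$. The $G+1$ basis vectors are the classes, and the last one is the label. Since $\langle v_g,v_{g^*}\rangle\in[0,1]$, the margin is
\[
\frac w2\Big(\beta-\max_g\sin\big(\rho\langle v_g,v_{g^*}\rangle\big)\Big),
\]
with $g$ ranging over the blocks used. If bit $j$ of $g^*$ is $1$, the maximum equals $\beta_1$ and the margin is negative. Otherwise the maximum is at most $\beta_0$, and the margin is at least $\rho/(8G^3)>\gamma$. Hence $\lfloor q_0/2\rfloor T_2$ points are shattered.

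Finally, $q_0\ge c_0L/2$. If $H/\gamma\le8^8$, construction (i) gives at least $cLH^2/\gamma^2-1\ge cD_V(\gamma)-1$ points. Otherwise
$T_1+T_2\ge\log_8(H/(9\gamma))-2\ge\frac12\log_8(H/\gamma)$,
and one of (ii) and (iii) gives at least $cD_V(\gamma)$ points.
\end{proof}

\subsection{From Shattering to the Generalization Gap}

For $L\ne1$, Propositions~\ref{prop:U} and~\ref{prop:V} provide a QNN that shatters $M_0\ge c_1D-1$ points, with $c_1>0$ absolute. Take $\delta_0<1/28$.

\paragraph{Large capacity.}
Suppose $c_1D\ge3\ln(1/\delta)$. Then $M_0\ge2c_1D/3\ge2$. Let $\cD$ be uniform on $M=\min\{M_0,2m\}$ of the points, and let $X_l$ be the sample count of point $l$ minus $m/M$. Choose $h$ with negative margin where $X_l<0$ and margin above $\gamma$ elsewhere. Its gap is
\[
Z=R(h)-\widehat R_\gamma(h)=\frac1{2m}\sum_{l=1}^M|X_l| .
\]
Each $X_l$ is a centered binomial variable with variance $V\ge m/(2M)\ge1/4$ and fourth moment at most $3V^2+V\le7V^2$. H\"older's inequality gives $\bbE|X_l|\ge\sqrt{V/7}$. Therefore
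\[
\bbE Z\ge\frac M{2m}\sqrt{\frac V7}\ge\sqrt{\frac M{56m}},\qquad\bbE Z^2\le\Big(\frac M{2m}\Big)^2V\le7(\bbE Z)^2 .
\]
By the Paley--Zygmund inequality, $Z\ge\bbE Z/2$ with probability at least $1/28>\delta$. This proves the theorem in this case.

\paragraph{Small capacity.}
Suppose $c_1D<3\ln(1/\delta)$. Use one input and a single binary hypothesis with output $(1,0)$. Let the label be $1$ with probability $1/4$. The gap is $X/m-1/4$, where $X\sim\mathrm{Bin}(m,1/4)$. For integers $m/4\le j\le m$, the inequality of \citet{slud1977distribution} states that
\[
\Pr(X\ge j)\ge1-\Phi\Big(\frac{j-m/4}{\sqrt{3m/16}}\Big),
\]
where $\Phi$ is the standard normal distribution function. Take $t=\frac14\min\{m,\sqrt{m\ln(1/\delta)}\}$ and $j=\lceil m/4+t\rceil\le m$. The gap is at least $t/m$ with probability at least $1-\Phi((\sqrt{\ln(1/\delta)}+4)/\sqrt3)$. This quantity is $\delta^{1/6+o(1)}$ as $\delta\to0$, so it exceeds $\delta$ once $\delta_0$ is small enough.

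The last sentence of Theorem~\ref{thm:lower} follows from the same two cases, using Proposition~\ref{prop:U} alone. \qed

\end{document}
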